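# Cascade: Competing with the Bayes-Optimal Planner in Multi-tenant Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A provider runs model selection for many users on one cluster and wants to minimize their total regret over time. Published guarantees bound this regret in terms of the horizon and the number of users, but do not say how far it is from the best attainable. We compare the provider with the *Bayes-optimal planner*, who controls every training job and knows in advance who will arrive and when each user will leave. Users are independent. Their priors, noise, costs and arrival times are otherwise arbitrary.

We determine exactly how much faster the provider's devices must be for it to stay within a constant factor of this planner. The threshold is $e=2.718\ldots$ Above it, each user's search can ignore all other users, and the scheduler needs no forecasts. If users announce their deadlines and searches respond to the load, the threshold falls to $1$, and a fixed constant speedup brings the ratio arbitrarily close to $1$. For any prescribed searches, such as GP-UCB or GP-EI, our scheduler is within a constant factor of the best scheduler at speed $1+\varepsilon$. In the original ease.ml setting the factor is $3$, with no speedup.

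## 1. Introduction

A shared machine learning service repeatedly makes two decisions: which user to serve, and which model to train for her. Li et al. [13] formulated this problem for their system ease.ml and asked which strategy maximizes the overall satisfaction of the users.

**Motivating Example.** In ease.ml, each user runs her own copy of GP-UCB and a separate rule picks the next user. Li et al. prove regret bounds of the same order, roughly $n^{3/2}\sqrt T$, for round robin and for a greedy rule. They leave open whether an optimal user-picking rule exists. They also ask how to handle other acquisition functions, several devices, deadlines, and objectives other than the sum. Two examples show how far natural rules can be from optimal.

**Failed Attempt 1.** Give everyone an equal share of time. If $n-1$ users have nothing left to gain, the remaining user waits $n$ times too long.

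**Failed Attempt 2.** Serve the user with the largest regret. Let one user have regret $2$ and a single model of cost $n^2$, and let $n$ others have regret $1$ and a single model of cost $1$. This rule pays at least $n^3$, while the opposite order pays $O(n^2)$.

**Challenges.** We want a policy that is close to optimal on every instance, including instances where users come and go.

**(Coupled Decisions)** The best way to search for one user depends on the others. On an idle cluster she should get a cheap model first and a good one later. On a busy cluster the cheap model is wasted work. The problem is a bandit superprocess, for which index rules are not optimal in general [18].

**(Random Backlog)** Observations can raise a user's posterior regret as well as lower it. They also affect both how long she delays other users and how much service the optimum gives her. These correlations obstruct the usual charging arguments of online scheduling.

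**Summary of Technical Contributions.** The table gives the threshold speed above which an online policy can stay within a constant factor of a unit-speed benchmark that knows the future workload.

| Searches | Deadlines unannounced | Deadlines announced |
|---|---|---|
| Prescribed, for the benchmark too | $1$ | $1$ |
| Chosen without regard to other users | $e$ | $e$ |
| Unrestricted | $e$ | $1$ |

**C1. (User Picking)** One scheduler, CASCADE, is nearly optimal for every choice of single-user searches (Theorem 8). In the setting of [13], a simple non-preemptive version is within a factor $3$ of the best rule (Theorem 4).

**C2. (Model Picking)** With suitable searches, CASCADE competes with the Bayes-optimal planner at every speed above $e$ (Theorem 9). With announced deadlines every speed above $1$ suffices, and at speed $40$ the ratio is arbitrarily close to $1$ (Theorem 11). These policies solve only single-user problems.

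**C3. (Lower Bounds)** All six thresholds are exact (Theorem 12). In particular, the two-phase architecture of ease.ml attains the optimal threshold when users leave without notice, and misses it by exactly a factor $e$ when they announce deadlines.

**Limitations and Future Work.** We reduce the multi-tenant problem to single-user problems, but do not show how to solve those efficiently. Section 4.5 discusses this and our other assumptions.

**Overview.** Section 2 gives the model. Sections 3 and 4 treat one user and many users, and Section 5 gives the lower bounds. Section 6 reviews related work and Section 7 concludes. Proofs are in the appendix.

## 2. System Model

**Users.** User $i\in[n]$ is present during $[a_i,d_i)$, where $0\le a_1\le\dots\le a_n$. Her *stay* is $H_i=d_i-a_i$. She has a default model $0$ and finitely many trainable models. Their qualities $f_i=(f_{i,0},\dots,f_{i,K_i})$ have an arbitrary known prior with finite mean.

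Training model $k$ takes a known amount $c_{i,k}>0$ of work. On completion, the model becomes available and an observation is returned. Given $f_i$, observations are independent, with a law that depends on $k$ and $f_i$. Models may be retrained.

The prior, observation laws and costs form the user's *problem*. Her *data* are $f_i$ and all her potential observations. As in [13], different users' data are independent. Gaussian process priors, with or without noise, are a special case.

**Devices.** There are $m$ devices, and a user may occupy at most $\kappa$ of them, where $1\le\kappa\le m$. At *speed* $s$, a policy assigns work at rate at most $s$ per job, $\kappa s$ per user and $ms$ in total. Both designs discussed in [13], one pooled device and one device per user, have $\kappa=1$.

Jobs may be preempted. Rates depend on past observations and on random bits drawn at time $0$. They are right-continuous and change finitely often in bounded time.

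No job for user $i$ starts before $a_i$. Jobs after $d_i$ are allowed, although they help nobody. If her data are gone, the provider can idle instead and draw the observation from its posterior.

**Regret.** Each user is served the available model with the highest posterior mean. Her *posterior regret* is
$$r_i=\min_{k\text{ available}}\mathbb E\big[\max_l f_{i,l}-f_{i,k}\ \big|\ \text{history}\big].$$
The objective is
$$R=\sum_i\int_{a_i}^{d_i}\mathbb E\,r_i\,dt .$$
Without noise the served model is the best one so far, and $R$ is the expected ease.ml regret in the time-integral form of Yu et al. [19].

**Lemma 1.** *Under any policy, $r_i$ is a nonnegative supermartingale. Revealing other users' data does not change it.*

**Benchmark.** A *planner* is any unit-speed policy that knows all problems and all $a_i,d_i$ at time $0$. It must still train models to learn their qualities.

An *online* policy learns user $i$'s problem at time $a_i$. It learns $d_i$ at time $a_i$ if deadlines are *announced*, and at time $d_i$ otherwise. It is *$C$-competitive* if $R\le CR^*$ on every instance and for every planner, where $R^*$ is the planner's regret.

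For a fixed planner, let $\rho_i(u)$ be user $i$'s expected regret at time $a_i+u$. Let $x_i(u)$ be the expected work she has received by time $a_i+\min\{u,H_i\}$. Then $\rho_i$ is nonincreasing, $x_i$ is nondecreasing and Lipschitz, and
$$R^*=\sum_iR_i^*,\qquad R_i^*=\int_0^{H_i}\rho_i(u)\,du .$$

**Searches and Schedulers.** A *search* is a unit-speed policy for one user alone, with its own random bits. At time $y$ on its own clock, write $r(y)$ for its posterior regret and $p(y)\le\kappa$ for its work rate. Its total work is $X(y)=\int_0^yp$.

A *scheduler* at speed $s$ advances the clock of each search at a rate in $[0,s]$, subject to the capacity $ms$. A policy is *decoupled* if it consists of a scheduler and of searches that depend only on their user's problem and, if announced, her stay. The policies of [13] have this form.

## 3. Single-tenant Model Selection

### 3.1 Two Kinds of Budget

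A *plan* for one user trains models one at a time, adaptively and possibly at random, and then stops. Let $g_i(b)$ be the least expected final regret of a plan whose *expected* cost is at most $b$. Let $\bar g_i(b)$ be the same for plans whose cost is *always* at most $b$. Both functions are nonincreasing.

Every planner induces a search for user $i$, which we call its *replay*. The replay samples fictitious data for the other users, simulates the planner, and executes the planner's jobs for user $i$ during her stay. For $u\le H_i$ it has $\mathbb E\,r(u)=\rho_i(u)$ and $\mathbb E\,X(u)=x_i(u)$. Replays are used only in the analysis.

**Lemma 2.** *The minima defining $g_i$ and $\bar g_i$ are attained. For every planner and every $u\le H_i$,*
$$\rho_i(u)\ge g_i(x_i(u)),\qquad \rho_i(u)\ge\bar g_i(\kappa u).$$

The first bound matters on a busy cluster and the second on an idle one.

### 3.2 A Search for Every Load

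Fix $0<\delta\le1/5$. The search LADDER runs two chains side by side. Each chain executes stages $j\in\mathbb Z$ in increasing order. Each stage starts from scratch and ignores the observations of other stages.

1. The first chain works at rate $1-\delta$. It draws $\xi$ uniformly from $[0,1)$. Stage $j$ runs an optimal plan for expected budget $b_j$, where $b_j$ is $e^{j+\xi}$ rounded up to an integer power of $1+\delta$.
2. The second chain works at rate $\delta$. Stage $j$ runs an optimal plan for hard budget $2^j$.

A plan with budget $b$ starts a job with probability at most $b/\min_kc_{i,k}$. Hence almost surely only finitely many stages with $j<0$ are nonempty, and LADDER is well defined. A chain with no nonempty stage left idles.

**Theoretical Analysis.** LADDER is good for all budgets of both kinds at once.

**Lemma 3.** *LADDER has finite stopping times $\tau_x$, nondecreasing in $x\ge0$, such that*
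$$\mathbb E\,X(\tau_x)\le e\,\frac{1+\delta}{1-\delta}\,x,\qquad \mathbb E\,r(\tau_x)\le g_i(x).$$
*Moreover, $\mathbb E\,r(y)\le\bar g_i(\delta y/4)$ for all $y\ge0$.*

## 4. Multi-tenant Model Selection

### 4.1 Sharing in Proportion to Regret

We begin with the setting of [13]. There is one unit-speed device, everyone is present during $[0,T)$, and each search trains one model after another without pausing.

The rule STRIDE gives each job a *tag*. The tag equals that of the user's previous job, or zero for her first job, plus
$$\frac{\text{cost of the job}}{\text{her posterior regret before the job}} .$$
STRIDE runs the pending job with the smallest finite tag to completion, and repeats. It does not need to know $T$.

**Theorem 4.** *Let $R^*$ and $\rho_i$ refer to any unit-speed scheduler for the same searches. Then STRIDE has*
$$R\le2R^*+T\sum_i\rho_i(T)\le3R^* .$$

If $R^*$ stays bounded as $T\to\infty$, the factor tends to $2$. No rule that sees only the past can beat $2$. Indeed, with one model per user and hidden costs, the problem is nonclairvoyant minimization of total completion time, where even randomized rules have ratio at least $2-o(1)$ [14].

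### 4.2 The Cascade Scheduler

**Intuition.** With arrivals, we offer the cluster to the newest user first. She takes a share determined by her regret and passes the rest to the older users. A new user then slows all older users by a common factor and has no other effect on them. This removes the correlations mentioned in the introduction.

**The Algorithm.** Each search has a *weight* $w(y)$, a nonnegative supermartingale with step paths. Unless stated otherwise, $w=r$.

CASCADE has a parameter $\lambda\ge1$. It keeps a clock $v_i$ for each user, with $v_i(t)=t$ until she arrives. User $i$ is *listed* while $a_i\le v_i<d_i$. Let $w_i$ and $p_i$ be the current weight and work rate of her search. Set $w_i=0$ if she is not listed, and let $W_i=w_1+\dots+w_i$.

> **CASCADE at speed $s$.** Set $q_n=1$. For $i=n,\dots,1$:
>
> 1. Let $\theta_i=\min\{p_i/m,\ \lambda w_i/W_i\}$, with $\theta_i=0$ if $w_i=0$.
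> 2. If $i$ is listed, advance her search at rate $sq_iz_i$, where $z_i=m\theta_i/p_i$. If $p_i=0$, take $z_i=1$.
> 3. Advance $v_i$ at rate $q_i$, and set $q_{i-1}=q_i(1-\theta_i)$.

We have $z_i\le1$, and the total work rate is $sm\sum_i(q_i-q_{i-1})\le sm$, so the schedule is feasible.

CASCADE is online even without announcements. Users who have not arrived have no effect. Since $v_i(t)\le t$, a user stays listed at least until she leaves, so $d_i$ is known when it is needed. Keeping her listed a little longer is deliberate, because it makes her removal independent of later arrivals.

**Theoretical Analysis.** Let $\mathcal S_i$ be the run in which only users $1,\dots,i$ ever arrive. Define
$$G=\mathbb E\int_0^\infty W_n\,dt\quad\text{in }\mathcal S_n,\qquad D_i=\mathbb E\int_{a_i}^{d_i}(w_i+\theta_iW_{i-1})\,dt\quad\text{in }\mathcal S_i .$$
When $w=r$, we have $R\le G$.

Let $A_i(u)$ be the value of $W_{i-1}$ in $\mathcal S_{i-1}$ at time $a_i+u$, and let $P_i(u)=\mathbb E\,A_i(u)$. This deterministic curve is the price of delaying the older users.

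**Lemma 5.** *At time $t$, users $1,\dots,i$ are in the state that $\mathcal S_i$ reaches at time $v_i(t)$. Furthermore, $G\le\sum_iD_i<\infty$, each $P_i$ is nonincreasing, and $P_i(u)\le\mathbb E\,W_n(a_i+u)$.*

The next lemma is the main step. It compares $D_i$ with any other timetable for user $i$'s search.

**Lemma 6.** *Let $\tau(u)$, for $0\le u\le H_i$, be a nondecreasing family of finite stopping times of user $i$'s search, possibly using extra independent random bits. Let $x$ be nondecreasing and Lipschitz, with $x(0)=0$ and $\mathbb E\,X(\tau(u))\le x(u)$. Then*
$$D_i\le2(\lambda+1)\int_0^{H_i}\big[\mathbb E\,w(su)+\mathbb E\,w(\tau(u))\big]\,du+\frac{1+1/\lambda}{sm}\int_0^{H_i}P_i(u)\,dx(u).$$

The planner has only $m$ devices, so its work cannot be too expensive at these prices.

**Lemma 7.** *For every planner and every $L\ge1$,*
$$\sum_i\int_0^{H_i}P_i(u)\,d\big[x_i(Lu)\big]\le LmG .$$

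From now on, $0<\varepsilon\le1$.

**Theorem 8.** *Fix any searches. Let $R^*$ be the regret of any unit-speed scheduler for them that knows the whole instance. CASCADE with $\lambda=2/\varepsilon$ at speed $1+\varepsilon$ has $R\le48R^*/\varepsilon^2$.*

CASCADE thus needs no model of how a search will behave. It uses only current regrets and work rates, whatever the acquisition function.

### 4.3 Competing with the Planner

**Theorem 9.** *Let every user run LADDER with $\delta=\varepsilon/5$, and run CASCADE with $\lambda=2/\delta$ at speed $(1+\varepsilon)e$. This decoupled online policy is $O(\kappa/\varepsilon^3)$-competitive without announced deadlines. The implied constant is absolute.*

When all users arrive together, no speedup is needed, and the guarantee can be made to hold user by user.

**Corollary 10.** *Suppose all users are present during $[0,T)$.*

1. *The policy of Theorem 9 with $\varepsilon=1$, slowed to unit speed, is $O(\kappa)$-competitive for all $T$ simultaneously.*
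2. *For every $T$ and every planner, there is a distribution over multipliers $\omega\in\mathbb R_+^n$ such that the same policy with weights $\omega_ir_i$ gives each user $i$ expected cumulative regret $O(\kappa)R_i^*$.*

Part 2 covers every monotone, positively homogeneous function of the users' expected cumulative regrets, including their maximum.

### 4.4 Announced Deadlines

With announced deadlines, the provider can compute $P_i$ when user $i$ arrives. It then chooses her search in response to this price.

Fix $\lambda,L\ge1$ and $s>(1+1/\lambda)L$. Put
$$\beta=\Big(1-\frac{(1+1/\lambda)L}{s}\Big)^{-1},\qquad C=2\beta(\lambda+1)\Big(\frac1s+\frac1L\Big).$$
Consider searches that idle after time $H=H_i$ on their own clock. As the weight, use the regret that the search still expects to remove:
$$w(y)=r(y)-\mathbb E[r(H)\mid\text{history up to }y].$$
This is a nonnegative supermartingale that vanishes for $y\ge H$. Choose a search minimizing the single-user objective
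$$J_i=H\,\mathbb E\,r(H)+C\int_0^H\mathbb E\,w(y)\,dy+\frac{\beta(1+1/\lambda)}{sm}\int_0^HP_i(y/L)\,\mathbb E\,p(y)\,dy .$$
We allow an additive error $\eta\,r(0)\min\{H,\min_kc_{i,k}\}$, where $\eta>0$ is arbitrary. If $r(0)=0$, idling is an exact minimizer. CASCADE then runs these searches with these weights.

**Theorem 11.** *For every planner, with $F^*=\sum_iH_i\rho_i(H_i)\le R^*$, this policy has*
$$R\le F^*+C(R^*-F^*)+\eta R^* .$$
*With suitable parameters, it is $(48/\varepsilon^2+\eta)$-competitive at speed $1+\varepsilon$, and $(1+\eta)$-competitive at speed $40$.*

These bounds do not depend on $m$ or $\kappa$. The constant $C$ multiplies only the part of the planner's regret that the planner itself eventually removes.

### 4.5 Discussion on Limitations

Theorems 4 and 8 require only posterior regrets. Theorems 9 and 11 also require solving single-user Bayesian problems, which may be expensive. We assume correct priors and, except in Theorem 4, preemption. The constants are not optimized, and we do not know whether the factor $\kappa$ in Theorem 9 is necessary.

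Independence between users cannot be dropped. Let user 1 arrive at time $0$ with $N$ unit-cost models. Their qualities are independent, uniform on $N$ values, and all below her default. Let user 2 be present during $[1,2)$ with $N$ models of cost $1/N$. One of them has quality $1$, while the others and her default have quality $0$. The quality of user 1's model $k$ tells which one is good. There is no noise.

A planner trains model $k$ first and has regret $1/N$. An online policy at speed $s\ge1$ learns $k$ only at time $1$. By then at most $2sm$ models of user 1 are half trained. In the next $1/(2sm)$ time units it can finish no other model of user 1, and at most half of the models of user 2. For uniformly random $k$, its regret is therefore at least $(1-2sm/N)/(4sm)$. The ratio is unbounded at every speed.

## 5. Lower Bounds

At speeds below $1$ the cluster can be overloaded. Let $m$ users with one unit-cost model arrive at each integer time, all leaving at $T$. The planner pays $O(T)$ and any slower policy pays $\Omega(T^2)$. The next theorem completes the table.

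**Theorem 12.** *Fix $m$, $\kappa$ and any constant $C$.*

1. *Without announced deadlines, no online policy is $C$-competitive at a speed $s<e$.*
2. *With announced deadlines, no decoupled policy is $C$-competitive at a speed $s<e$, even if its scheduler knows the future.*
3. *With announced deadlines and $m=1$, no online policy is $C$-competitive at speed $1$.*

All three parts apply to randomized policies, and their instances have known qualities. Together with Theorems 9 and 11, this shows that having to learn the qualities does not raise the thresholds.

## 6. Related Work

**Multi-tenant Model Selection.** Li et al. [13] introduced the problem. Yu et al. [19] extended it to GP-EI on several devices, with a regret bound in terms of the kernel. Neither paper bounds the ratio to the optimal policy or treats arrivals. To our knowledge, the thresholds above are new.

**Index Policies and Stochastic Scheduling.** For jobs that involve no internal decisions, the Gittins policy minimizes holding cost on one server with Poisson arrivals [16]. Gocmen et al. [7] prove asymptotic optimality results for evolving holding costs. Gupta et al. [9] allow adversarial arrivals of stochastic jobs, but measure completion times from time zero. None of these covers the choice of experiments within a job. Projecting a joint policy onto one arm, as our replay does, is standard in budgeted learning [8].

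**Online Scheduling.** Speed augmentation is due to Kalyanasundaram and Pruhs [12]. Deterministic algorithms already need it for weighted flow time [3]. Speed $1+\varepsilon$ gives ratio $O(1/\varepsilon^2)$ for deterministic precedence graphs released as a whole [6], and for job-dependent concave differentiable costs [2]. These are the closest predecessors of Theorem 8.

Favoring recent arrivals comes from Edmonds and Pruhs [5]. Charging a job for the delay it causes to earlier jobs, and pricing time by the waiting weight, come from [1, 10]. We add the nested clocks and the stopping-time comparison, which make this charging valid for adaptive searches with departures.

Theorem 4 is a stochastic, finite-horizon counterpart of the weighted round-robin theorem of Jäger and Warode [11], who also remove preemption by ordering virtual completions. The tags follow stride scheduling [17].

**Doubling.** The constant $e$ is the optimal randomized ratio for online bidding [4]. The first chain of LADDER and inequality (3) below adapt that problem's upper and lower bounds. The second chain is the doubling construction of Russell and Zilberstein [15]. In our setting the bidding ratio becomes a capacity threshold, below which the regret ratio is unbounded.

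## 7. Conclusion

For independent users, multi-tenant model selection reduces to single-user problems and one scheduling rule. Posterior regret is enough to compare users with each other. An online provider can keep up with the Bayes-optimal planner at every speed above $e$, and at no speed below it. Announced deadlines lower this threshold to $1$, but only if the searches are told how busy the cluster is.

## Appendix: Proofs

Filtrations are right-continuous. We often view a subsystem on its own clock, either one search or the run $\mathcal S_{i-1}$. We then reveal at time $0$ all data and random bits outside the subsystem. These are independent of it, so its supermartingales remain supermartingales.

Every clock reading used below is a stopping time for this enlarged filtration. The reason is that the subsystem's history up to $y$ suffices to simulate the whole run until its clock is about to pass $y$. In particular, by optional stopping, the weight of a search is also a supermartingale in real time under any scheduler.

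Let $Z$ be a nonnegative supermartingale, let $\sigma,\tau$ be finite stopping times, and let the event $B$ be determined at time $\tau$. Then
$$\mathbb E[Z_\sigma;\ \sigma\ge\tau,\ B]\le\mathbb E[Z_{\sigma\vee\tau};B]\le\mathbb E[Z_\tau;B].\tag{1}$$

### Proof of Lemma 1

The choice of user $i$'s jobs depends only on her past observations and on variables independent of her data. Her posterior therefore depends only on her own jobs and observations. The model served at time $t$ is still available at $t'>t$. Given the history at $t$, the expected value of $r_i(t')$ is thus at most the expected regret of that model, which is $r_i(t)$. ∎

### Proof of Lemma 2

Simulate the replay up to time $u$, and actually run each job only when the simulation would complete it. This is a plan with final expected regret $\rho_i(u)$. Its expected cost is at most $x_i(u)$, and its cost is always at most $\kappa u$. This gives both inequalities.

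For attainment, let $\mathbf k$ range over finite sequences of models. Let $\mathbb P_{\mathbf k}$ be the law of their observations and $r_{\mathbf k}$ the resulting posterior regret. When a plan is fed observations $o$, let $\psi_{\mathbf k}(o)$ be the probability that it begins with $\mathbf k$. Let $\phi_{\mathbf k}(o)$ be the probability that it trains exactly $\mathbf k$ and stops.

Randomized sequential rules correspond to the $[0,1]$-valued solutions of
$$\psi_\emptyset=1,\qquad\psi_{\mathbf k}=\phi_{\mathbf k}+\sum_l\psi_{\mathbf kl}$$
in which $\psi_{\mathbf k}$ does not depend on the last observation. These solutions form a compact set in the product of the weak-* topologies of $L^\infty(\mathbb P_{\mathbf k})$.

The expected cost is $\sum_{\mathbf k\ne\emptyset}c_{i,\mathrm{last}(\mathbf k)}\int\psi_{\mathbf k}\,d\mathbb P_{\mathbf k}$, and the expected regret is $\sum_{\mathbf k}\int\phi_{\mathbf k}r_{\mathbf k}\,d\mathbb P_{\mathbf k}$. Both are sums of nonnegative continuous functionals, so both are lower semicontinuous. Finite expected cost forces almost sure stopping. A hard budget is the closed condition that $\psi_{\mathbf k}=0$ whenever $\mathbf k$ is too expensive. Both minima are therefore attained. ∎

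### Proof of Lemma 3

Given $f_i$, fresh observations are independent of old ones. Each stage therefore has the same law as if it were run alone.

Set $\tau_0=0$. For $x>0$, let $J$ be the least $j$ with $e^{j+\xi}\ge x$. Let $\tau_x$ be the time when the first chain has finished all stages $j\le J$. Since $J+\xi-\ln x$ is uniform on $[0,1)$, we have $\mathbb E\,e^{J+\xi}=(e-1)x$. Hence
$$\mathbb E\,X(\tau_x)\le\mathbb E\,\tau_x\le\frac{1+\delta}{1-\delta}\,\mathbb E\sum_{j\le J}e^{j+\xi}=\frac{1+\delta}{1-\delta}\cdot\frac e{e-1}\cdot(e-1)x .$$
The model chosen by stage $J$ is available at $\tau_x$, so $\mathbb E\,r(\tau_x)\le\mathbb E\,g_i(b_J)\le g_i(x)$.

By time $y>0$, the second chain has finished every stage $j$ with $2^{j+1}\le\delta y$. The last of these has budget greater than $\delta y/4$. This gives the final claim. ∎

### Proof of Theorem 4

We first analyze the preemptive rule $dS_i/dt=r_i/\sum_jr_j$, where $S_i(t)$ is the service given to user $i$. Run the benchmark on the same data and search bits, and call its service $S_i^*(t)$. Here $r_i(\cdot)$ is indexed by service.

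Let $\sigma_j(x)=\inf\{t\le T:S_j^*(t)>x\}$. This is finite exactly when $x<S_j^*(T)$. The regret incurred in time $dt$ is $\sum_{i,j}r_i\,dS_j$, and its terms are symmetric: $r_i\,dS_j=r_j\,dS_i$.

Call user $i$ finished when $S_i(t)\ge S_i^*(T)$. Pairs of finished users contribute at most
$$\sum_ir_i(S_i(t))\,\mathbf 1\{S_i(t)\ge S_i^*(T)\}\,dt .$$
By (1), their expected contribution over $[0,T]$ is at most $T\sum_i\rho_i(T)$.

By symmetry, the other pairs contribute at most twice the contribution of those $(i,j)$ for which $\sigma_j(S_j(t))$ is finite and at most $\sigma_i(S_i(t))$. For such a pair, continuity of $S_i^*$ gives $S_i(t)\ge S_i^*(\sigma_j(S_j(t)))$.

Substitute $x=S_j(t)$. Let $Y_x$ be the value of $S_i$ when $S_j$ first reaches $x$, or at time $T$ if that is earlier. Let $Y_x^*=S_i^*(\sigma_j(x)\wedge T)$. The expected contribution of the pair is at most
$$\int_0^\infty\mathbb E\big[r_i(Y_x);\,Y_x\ge Y_x^*,\ x<S_j^*(T)\big]dx\le\int_0^\infty\mathbb E\big[r_i(Y_x^*);\,x<S_j^*(T)\big]dx=\mathbb E\int_0^Tr_i(S_i^*)\,dS_j^* .$$
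For $i\ne j$ the inequality is (1), because the event $x<S_j^*(T)$ is decided by benchmark time $\sigma_j(x)\wedge T$. For $i=j$ it holds because $Y_x=Y_x^*=x$ on the event on the left. Since $\sum_jdS_j^*\le dt$, the right sides sum to at most $R^*$.

This proves the first bound for the preemptive rule. The second follows because each $\rho_i$ is nonincreasing.

Finally, in the virtual time $\int dt/\sum_jr_j$, the preemptive rule completes each job exactly at its tag. STRIDE thus completes the same jobs in the same order, and completes each one no later. Under either rule, the number of jobs completed by time $t$ is a bounded stopping time for the common sequence of observations. By Lemma 1, STRIDE's expected regret at time $t$ is no larger. ∎

### Proof of Lemma 5

For $j\le i$, the ratio $q_j/q_i=\prod_{j<l\le i}(1-\theta_l)$ depends only on users $1,\dots,i$. So do $\theta_j$, $z_j$ and whether $j$ is listed. The searches and clocks of these users therefore move at $q_i$ times their velocity in $\mathcal S_i$. Velocities are constant between finitely many events, and induction over these events proves the first claim.

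Next,
$$q_iW_i-q_{i-1}W_{i-1}=q_i(w_i+\theta_iW_{i-1}).$$
The left sides sum to $W_n$. Integrate, substitute $dv_i=q_i\,dt$, and use the first claim. This gives $G\le\sum_iD_i$. Since $\theta_iW_{i-1}\le\lambda w_i$, we also have $D_i\le(\lambda+1)H_i\,\mathbb E\,w(0)<\infty$.

All users older than $i$ have arrived by time $a_i$, and removals only lower their total weight. Hence $A_i$ is a nonnegative supermartingale and $P_i$ is nonincreasing.

At time $t=a_i+u$, the first claim gives $W_n(t)\ge A_i(v_{i-1}(t)-a_i)$. The argument of $A_i$ is a stopping time in $[0,u]$. Therefore $\mathbb E\,W_n(t)\ge P_i(u)$. ∎

### Proof of Lemma 6

Work in $\mathcal S_i$ during $[a_i,d_i]$ and drop the index $i$. Let $y(t)$ be the clock of user $i$'s search, and let $u(t)=v_{i-1}(t)-a_i$. Then
$$dy=sz\,dt,\qquad du=(1-\theta)\,dt,\qquad\theta\,dt=\frac{p\,dy}{sm},$$
so $y\le sH$ and $u\le H$. By Lemma 5, the older users have total weight $A=A(u)$. The integrand of $D_i$ is $I=w+\theta A\le(\lambda+1)w$. There are three cases.

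*Case 1: $z\ge1/2$.* Here $I\,dt\le2(\lambda+1)w\,dy/s$.

*Case 2: $z<1/2$ and $y\ge\tau(u)$.* Here $\theta\le z<1/2$, so $I\,dt\le2(\lambda+1)w\,du$.

*Case 3: $z<1/2$ and $y<\tau(u)$.* Since $z<1$, we have $\theta(A+w)=\lambda w$. Thus $I=(1+1/\lambda)\theta A+\theta w/\lambda$. Using $p\le m$ and $\lambda\ge1$,
$$I\,dt\le\frac{1+1/\lambda}{sm}Ap\,dy+\frac{w\,dy}s .$$

The terms in $w\,dy$ arise on disjoint sets of times. Their expected total is at most
$$\frac{2(\lambda+1)}s\int_0^{sH}\mathbb E\,w(y)\,dy=2(\lambda+1)\int_0^H\mathbb E\,w(su)\,du .$$

For Case 2, let $Y(u)$ be the value of $y$ when the older users' clock first reaches $u$, or at time $d_i$ if that is earlier. Reveal the older users' data and bits. Then $Y(u)$ and $\tau(u)$ are stopping times of user $i$'s search. By (1), the expected integral of $w\,du$ over Case 2 is at most
$$\int_0^H\mathbb E\big[w(Y(u));\,Y(u)\ge\tau(u)\big]du\le\int_0^H\mathbb E\,w(\tau(u))\,du .$$

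For Case 3, exchange the roles. Let $U(y)$ be the value of $u$ when the search first reaches $y$, or at time $d_i$ if that is earlier. For $y<\tau(H)$, let $U^*(y)=\inf\{u:\tau(u)>y\}$. The condition $y<\tau(U(y))$ implies $y<\tau(H)$ and $U(y)\ge U^*(y)$.

Condition on user $i$'s data and bits, including the extra bits. This fixes $p(\cdot)$, $\tau(\cdot)$ and $U^*(\cdot)$. It leaves the law of $A$ unchanged, and it makes $U(y)$ a stopping time of $\mathcal S_{i-1}$, timed from $a_i$. By (1), the expected integral of $Ap\,dy$ over Case 3 is at most
$$\mathbb E\int_0^{\tau(H)}P(U^*(y))\,p(y)\,dy=\int_{[0,H]}P\,d\zeta,$$
where the measure $\zeta$ is defined by
$$\zeta([0,b])=\mathbb E\int_0^{\tau(H)}\mathbf 1\{U^*(y)\le b\}\,p(y)\,dy .$$

If $U^*(y)\le b<b'$, then $y<\tau(b'\wedge H)$. Hence $\zeta([0,b])\le x(b'\wedge H)$, and continuity gives $\zeta([0,b])\le x(b)$. Since $P$ is nonnegative and nonincreasing, $\int P\,d\zeta\le\int P\,dx$. Adding the three contributions proves the lemma. ∎

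### Proof of Lemma 7

For a level $\ell>0$, let $b_i(\ell)=\sup\{u\le H_i:P_i(u)>\ell\}$, or $0$ if this set is empty. By Lemma 5, the union $V$ of the intervals $[a_i,a_i+b_i)$ lies in $\{t:\mathbb E\,W_n(t)>\ell\}$.

Stretch each interval to $[a_i,a_i+Lb_i)$. Intervals from a component $[c,c+h)$ of $V$ stay inside $[c,c+Lh)$. The stretched union therefore has length at most $L|V|$. The planner does at most $mL|V|$ work during it, so
$$\sum_ix_i(Lb_i(\ell))\le mL\,\big|\{t:\mathbb E\,W_n(t)>\ell\}\big| .$$
Integrating over $\ell$ gives the claim. ∎

### Proofs of Theorems 8 and 9

Let $\lambda=2/\delta$ with $0<\delta\le1$, and let $s\ge(1+\delta)\alpha$ with $\alpha\ge1$. Suppose Lemma 6 applies to every user with $x=\alpha x_i$ and stopping times $\tau_i(u)$.

Sum Lemma 6 over users, and apply Lemma 5 and Lemma 7 with $L=1$. The price terms total at most
$$\frac{1+\delta/2}{1+\delta}\,G\le\Big(1-\frac\delta4\Big)G .$$
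Since $G$ is finite, we can move them to the left. Use $2(\lambda+1)\le6/\delta$ and $\mathbb E\,r_i(su)\le\mathbb E\,r_i(u)$, where $r_i(\cdot)$ is indexed by the search's clock. We obtain
$$R\le G\le\frac{24}{\delta^2}\sum_i\int_0^{H_i}\big[\mathbb E\,r_i(u)+\mathbb E\,r_i(\tau_i(u))\big]du .\tag{2}$$

For Theorem 8, take $\delta=\varepsilon$ and $\alpha=1$. Simulate the benchmark with user $i$'s real search and independent fictitious copies of everyone else. Let $\tau_i(u)$ be the clock of her search at time $a_i+u$ in this simulation.

Then $\mathbb E\,X(\tau_i(u))=x_i(u)$ and $\mathbb E\,r_i(\tau_i(u))=\rho_i(u)$. Since $\tau_i(u)\le u$, also $\mathbb E\,r_i(u)\le\rho_i(u)$. So (2) gives $R\le48R^*/\varepsilon^2$.

For Theorem 9, take $\delta=\varepsilon/5$ and $\alpha=e(1+\delta)/(1-\delta)$. Then $(1+\delta)\alpha\le(1+5\delta)e=s$. Let $\tau_i(u)=\tau_{x_i(u)}$ be the stopping times of Lemma 3.

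Lemmas 2 and 3 give $\mathbb E\,X(\tau_i(u))\le\alpha x_i(u)$ and $\mathbb E\,r_i(\tau_i(u))\le\rho_i(u)$. They also give
$$\int_0^{H_i}\mathbb E\,r_i(u)\,du\le\int_0^{H_i}\bar g_i(\delta u/4)\,du\le\int_0^{H_i}\rho_i\Big(\frac{\delta u}{4\kappa}\Big)du\le\frac{4\kappa}\delta R_i^* .$$
By (2), $R\le24\delta^{-2}(1+4\kappa/\delta)R^*$. ∎

### Proof of Corollary 10

Before time $T$, the run at speed $s=2e$ does not depend on $T$. Slow it by a factor $s$. Its regret up to $T$ becomes $s$ times the original regret up to $T/s$. By Theorem 9, this is at most $C_0R^*$ with $C_0=O(\kappa)$.

The same proof with $\omega_ir_i$ in place of $r_i$ gives
$$\sum_i\omega_iR_i(\omega)\le C_0\sum_i\omega_iR_i^*,$$
where $R_i(\omega)$ is user $i$'s expected cumulative regret. Users with $R_i^*=0$ have no regret under any policy and can be ignored.

Suppose no convex combination of the vectors $(R_i(\omega)/R_i^*)_i$ has all coordinates below $C_0+1$. By separation, some probability vector $\pi$ has inner product at least $C_0+1$ with all of these vectors. Taking $\omega_i=\pi_i/R_i^*$ contradicts the displayed inequality. ∎

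### Proof of Theorem 11

Apply Lemma 6 to the chosen search with $\tau(u)=Lu$ and $x(u)=\mathbb E\,X(Lu)$. Both $w$ and $p$ vanish after $H_i$, so
$$H_i\,\mathbb E\,r_i(H_i)+\beta D_i\le J_i .$$

The planner's replay is a candidate in the minimization. It has $\mathbb E\,r(H_i)=\rho_i(H_i)$, $\mathbb E\,w(y)=\rho_i(y)-\rho_i(H_i)$ and $\mathbb E\,X(y)=x_i(y)$. The allowed error is at most $\eta R_i^*$, because the planner finishes no job for user $i$ in less than $\min_kc_{i,k}$ time.

Put $F=\sum_iH_i\,\mathbb E\,r_i(H_i)$, evaluated for the chosen searches. Summing over users and applying Lemmas 5 and 7 gives
$$F+\beta G\le F^*+C(R^*-F^*)+\frac{\beta(1+1/\lambda)L}s\,G+\eta R^* .$$
By the definition of $\beta$, this says $F+G\le F^*+C(R^*-F^*)+\eta R^*$.

For each search, $r-w$ is a martingale with mean $\mathbb E\,r_i(H_i)$. By optional stopping, at each moment of her stay, user $i$'s expected regret is $\mathbb E\,r_i(H_i)$ plus her expected weight. Hence $R\le F+G$, which proves the bound.

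For $(\lambda,L,s)=(2/\varepsilon,1,1+\varepsilon)$ we get $\beta\le4/\varepsilon$ and $C\le48/\varepsilon^2$. For $(\lambda,L,s)=(1,10,40)$ we get $\beta=2$ and $C=1$. ∎

### Proof of Theorem 12

Fix $s<e$. For $\gamma>1$ and an integer $K$, let $J\in[K]$ be random with $\mathbb P(J>j)=\gamma^{-j}$ for $0\le j<K$. Write $\nu_j=\mathbb P(J=j)$ and $\nu=\min_j\nu_j>0$. Put
$$\mu=\mathbb E\,\gamma^J=K(\gamma-1)+1,\qquad\Lambda=eK\ln\gamma .$$
Choose $\gamma$ close to $1$ and then $K$ large, so that $\Lambda>s\mu$.

In parts 1 and 2 all users have the same problem, with a large parameter $M$. Model $j\in[K]$ costs $\gamma^j$. Model $K$ has quality $1$, and model $j$ has quality $1-M^{-j}$ for $0\le j<K$.

Suppose $b(1),\dots,b(K)$ are models with $b(j)\ge j$. Suppose $T_j$ is at least the total cost of the distinct models among $b(1),\dots,b(j)$. Then
$$\sum_j\nu_jT_j\ge\Lambda .\tag{3}$$
To see this, set $k_0=0$ and $k_l=b(k_{l-1}+1)$ until $K$ is reached. These models are distinct, and $k_l$ is counted in $T_j$ whenever $j>k_{l-1}$. The left side of (3) is therefore at least $\sum_l\gamma^{k_l-k_{l-1}}$. The inequality $x\ge e\ln x$ bounds this sum below by $\Lambda$.

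*Part 1.* Choose $\Delta$ with $\mu<\Delta<\Lambda/s$. Let batches of $m$ users arrive every $\Delta$ time units, with $n$ users in all. User $i$ stays for time $M^{J_i}$, where the $J_i$ are independent copies of $J$.

The planner sends one user of each batch to each device, and trains model $J_i$ for user $i$ in order of arrival. Each waiting time is stochastically dominated by the maximum of a random walk with bounded steps and negative drift. Its mean is thus bounded independently of $M$ and $n$. After training, a user accumulates regret at most $1$. Averaged over the stays, $R^*\le Qn$ with $Q$ independent of $M$ and $n$.

Suppose an online policy is $C$-competitive. Fix a user $i$, the policy's bits and the other users' stays. In the run with $J_i=K$, let $b(j)$ be her best model completed strictly before time $a_i+M^j$, or $0$ if there is none. The run with $J_i=j$ is identical until that time.

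Call user $i$ neglected if $b(j)<j$ for some $j$. This event does not depend on $J_i$. If she is neglected, then with probability at least $\nu$ her $J_i$ is such a $j$, and her regret is at least $M^jM^{-(j-1)}=M$. The expected number of neglected users is therefore at most $CQn/(M\nu)$.

By (3), each other user receives expected work at least $\Lambda$ during her stay. All stays end by time $n\Delta/m+M^K$, so
$$\Lambda n\Big(1-\frac{CQ}{M\nu}\Big)\le s(n\Delta+mM^K).$$
Let $n\to\infty$ and then $M\to\infty$. This gives $\Lambda\le s\Delta$, a contradiction.

*Part 2.* Give every user the stay $M^K$. A decoupled policy gives them all the same randomized search, whatever the arrival times. Let $T_j$ be the work this search has done when it first completes a model of index at least $j$, or $\infty$ if it never does.

Put $\bar T=\Lambda/\nu$. Then $\sum_j\nu_j\min\{T_j,\bar T\}\ge\Lambda$ always. This is immediate if some $T_j\ge\bar T$, and follows from (3) otherwise. Hence some $j$ has
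$$\mathbb E\min\{T_j,\bar T\}\ge(\Lambda/\mu)\gamma^j .$$

Let batches of $m$ users arrive every $\gamma^j$ time units. The planner trains model $j$ on arrival, so $R^*\le n(\gamma^K+1)M^{K-j}$.

A user who receives less than $T_j$ work during her stay has regret at least $M^{K-j+1}$. Under a $C$-competitive policy, the expected fraction of such users is at most $C(\gamma^K+1)/M$. Counting work gives
$$n\Big(\frac\Lambda\mu\gamma^j-\frac{C(\gamma^K+1)\bar T}M\Big)\le s(n\gamma^j+mM^K).$$
Divide by $n\gamma^j$, let $n\to\infty$, and then let $M\to\infty$. This gives $\Lambda\le s\mu$, a contradiction.

*Part 3.* Fix an integer $N\ge\max\{2,4C\}$ and a large $H$. One user is present during $[0,H)$ with default regret $1$. Her cheap model has cost $1$ and regret $1/N$. Her best model has cost $N$.

If she is alone, a planner has $R^*\le2$. A policy that does not finish the cheap model before time $N$ pays at least $N$. A $C$-competitive policy therefore finishes it before time $N$ with probability at least $1/2$.

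Now add a small user at each time $N,\ N+1/N,\ N+2/N,\dots$ before $H$. Each has deadline $H$, default regret $1/N^2$ and one model of cost $1/N$. The online policy behaves as before until time $N$. The planner skips the cheap model and serves everyone on arrival, so $R^*\le N+H/N^2$.

Suppose the online policy has trained the cheap model. At each time $t\in[N,H)$, the best models of the users present require at least $t$ work in total, and at most $t-1$ has been spent on them. So either the first user or at least $N$ small users lack their best model. In both cases the total regret rate is at least $1/N$.

Thus $R\ge(H-N)/(2N)$. As $H\to\infty$, the resulting lower bound on $R/R^*$ tends to $N/2>C$. ∎
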